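# Locomotive fleet fueling with a limited number of refuelings: an Erlang approximation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** A railway may limit how often a locomotive refuels during a day or a run. This paper studies how such a rule affects the approximability of the locomotive fleet fueling problem, for non-cyclic schedules with $m$ locomotives that are each allowed at most $b$ refuelings in total. Let $\Lambda_b(M)$ be the value that an Erlang variable with $b$ unit-rate phases exceeds with probability $1/M$. When prices and delay costs are uniform and truck capacities do not bind, a randomized polynomial algorithm attains the ratio $\Lambda_b(3m)$. For fixed $\varepsilon>0$ and polylogarithmic $b$, the ratio $\Lambda_b(m^{1-\varepsilon})$ is unattainable unless NP ⊆ BPP. In the same range, this bound holds unconditionally for the worst-case gap of polynomial-size linear formulations whose constraints do not depend on the contracting costs. For formulations strengthened by single-locomotive inequalities, it holds for $b$ up to a small power of $m$. With arbitrary costs and capacities, the ratio $16\Lambda_b(3m)=O(b+\log m)$ is attained.

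**Keywords:** Railway application, valid inequalities, integrality gap, hardness of approximation

## 1. Introduction

In the locomotive fleet fueling problem, a railway contracts tanker trucks at yards and decides where each locomotive refuels along a given itinerary. Raviv and Kaspi [1] showed the problem to be APX-hard, and strengthened a mixed integer formulation until its optimality gap on their test instances was very small. Among their extensions is a limit on the number of refuelings per day. A limit per run was also part of the 2010 INFORMS RAS competition, from which their study arose. Their inequalities remain valid under such a rule. The question here is how strong these inequalities, or any others, can then be.

Other computational methods were developed by Nourbakhsh and Ouyang [2] and by Kumar and Bierlaire [3]. Khuller et al. [4] solve the problem of one vehicle with a limited number of stops in polynomial time. Without a limit, choosing stations for fixed routes is a set cover problem and admits a logarithmic ratio, see for example Agarwal et al. [5]. The logarithmic threshold of set cover is due to Feige [6], with NP-hardness by Moshkovitz [7] and Dinur and Steurer [8]. With a limit, each locomotive needs a path through contracted yards. This resembles the minimum label path problem, which has no polylogarithmic approximation unless P = NP [9]. We know of no earlier bounds for fleet fueling in terms of the number of permitted refuelings.

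The main contribution of this paper is a pair of matching bounds. For $M\ge1$, define $\Lambda_b(M)$ by

$$Q_b(\Lambda_b(M))=\frac1M,\qquad\text{where}\quad Q_b(\tau)=e^{-\tau}\sum_{j=0}^{b-1}\frac{\tau^j}{j!}.$$

For uniform prices and delay costs and non-binding trucks, the ratio $\Lambda_b(3m)$ is attainable. For polylogarithmic $b$, the ratio $\Lambda_b(m^{1-\varepsilon})$ is not, unless NP ⊆ BPP. The two differ by a factor of at most $(1+o(1))/(1-\varepsilon)$. Table 1 lists the growth of the threshold, as given by standard Poisson tail estimates.

| Permitted refuelings | $\Lambda_b(m)$ as $m\to\infty$ |
|---|---|
| $b=o(\ln m)$ | $(1+o(1))\ln m$ |
| $b\sim\beta\ln m$ | $(c+o(1))\ln m$, where $c>\beta$ and $c-\beta-\beta\ln(c/\beta)=1$ |
| $b/\ln m\to\infty$ | $b+(1+o(1))\sqrt{2b\ln m}$ |

Table 1: The threshold in three regimes

Under the rule "once a day", $b$ is the length of the planning horizon. The threshold then grows linearly with the horizon, and in the last regime even its second term is determined. The lower bound is also proved for linear formulations, with no complexity assumption. In particular, under this rule the enhanced formulation of [1] can have an integrality gap polynomial in the number of stops.

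The reduction follows the scheme of Lund and Yannakakis [10] and Feige [6], with their partition systems replaced by random itineraries. For $b=1$ it recovers the known hardness factor of set cover. The model of linear formulations is that of Bazzi et al. [11]. Poisson expressions also arise as thresholds for maximum multi-coverage [12]. The tail bound behind the algorithm is similar in form to the binomial bound of Campi and Garatti [13] for sampled convex programs.

Section 2 defines the model and Section 3 proves the hardness result. Section 4 gives the lower bounds for formulations. Section 5 presents the matching inequalities and algorithm, which Section 6 extends to arbitrary costs and capacities.

## 2. Notation and mathematical formulation

The notation follows [1].

**Indices**

- $i$: locomotive, of which there are $m$
- $j$: stop of locomotive $i$, with $j=1,\dots,N_i$
- $k$: yard, of which there are $K$
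- $d$: day

**Parameters**

- $LT_i,\ v_{i,1}$: tank capacity and initial fuel, with $v_{i,1}\le LT_i$
- $FC_{i,j}$: consumption from stop $j$ to stop $j+1$
- $yard(i,j),\ day(i,j),\ D_{i,j}$: yard, day and delay cost of a stop
- $CC_k,\ TT_k,\ P_k$: contracting cost of a truck, its daily capacity, and the fuel price

**Decision variables**

- $y_k$: number of trucks, a nonnegative integer
- $x_{i,j}$: binary refueling indicator
- $f_{i,j},\ v_{i,j}\ge0$: fuel bought at a stop, and fuel on arrival there

Fuel data are integers and costs are nonnegative rationals. The stops of each locomotive are divided into *runs* of consecutive stops, and run $S$ has a limit $b_{i,S}$. The problem is

$$\text{minimize}\ \sum_k CC_k\,y_k+\sum_{i,j}\big(D_{i,j}x_{i,j}+P_{yard(i,j)}f_{i,j}\big)\tag{1}$$

subject to

$$v_{i,j+1}=v_{i,j}+f_{i,j}-FC_{i,j}\qquad\forall i,\ j<N_i\tag{2}$$

$$v_{i,j}+f_{i,j}\le LT_i,\qquad f_{i,j}\le LT_i\,x_{i,j}\qquad\forall i,j\tag{3}$$

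$$\sum_{(i,j):\ yard(i,j)=k,\ day(i,j)=d}f_{i,j}\le TT_k\,y_k\qquad\forall k,d\tag{4}$$

$$\sum_{j\in S}x_{i,j}\le b_{i,S}\qquad\forall i\text{ and all runs }S\text{ of }i.\tag{5}$$

Constraints (5) are a case of the operational rules (19) of [1]. Throughout, $b\ge1$ is an integer with $\sum_S b_{i,S}\le b$ for every $i$.

An instance is **uniform** if it has one fuel price and one delay cost, and $TT_k$ is at least the sum of $LT_i$ over the stops at yard $k$ on any one day. A **daily** instance is a uniform instance with zero price and delay cost, a horizon of $b$ days, and a limit of one refueling per locomotive per day. All lower bounds are proved for daily instances.

**Lemma 1:** The function $x\mapsto\Lambda_b(e^x)$, $x\ge0$, is concave, vanishes at zero, and has slope at least one. Moreover,

$$\int_0^\infty\min\{1,mQ_b(\tau)\}\,d\tau\le\Lambda_b(em),\tag{6}$$

and $\max\{b,\ln M\}\le\Lambda_b(M)\le2(b+\ln M)$ for $M\ge e$.

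**Proof:** The derivative of $-\ln Q_b$ is $\frac{\tau^{b-1}}{(b-1)!}\big/\sum_{j<b}\frac{\tau^j}{j!}$, which is nondecreasing and at most one. The function in question is the inverse of $-\ln Q_b$. This gives the first claim and $\Lambda_b(M)\ge\ln M$.

If $X$ is a standard exponential variable, the integrand of (6) equals $\Pr[\Lambda_b(me^X)>\tau]$. Jensen's inequality gives (6), which for $m=1$ reads $b\le\Lambda_b(e)$. Finally,

$$Q_b(\tau)\le2^be^{-\tau}\sum_{j\ge0}\frac{(\tau/2)^j}{j!}=2^be^{-\tau/2}.\qquad\blacksquare$$

For the lower bounds, fix $\varepsilon\in(0,1)$, let $m$ be large, and choose an integer $\ell$ with

$$\Lambda_b(m^{1-\varepsilon})+1\le\ell\le\Lambda_b(m^{1-\varepsilon/2}).\tag{7}$$

By Lemma 1, the length of this interval tends to infinity and $\ell\le2(b+\ln m)$. Also $Q_b(\ell)\ge m^{\varepsilon/2-1}$. Put $\delta=1/(4(\ell+1)^5)$.

## 3. Hardness of approximation

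A **table** has $R$ rows and $b$ columns, and each cell holds a possibly empty set of yards. Given a set $Y$ of contracted yards, a cell is *open* if it meets $Y$. The set $Y$ *crosses* the table if there are rows $r_1\le\dots\le r_b$ such that every cell $(r_d,d)$ is open.

**Lemma 2:** For each table one can build, in polynomial time, a locomotive of a daily instance that can complete its itinerary with the yards $Y$ if and only if $Y$ crosses the table.

**Proof:** Number the yards $0,\dots,K-1$ and measure position along the route by fuel consumed. Put $H=4KR$ and $LT=H+K$. For each yard $k$ in cell $(r,d)$, create a stop at that yard on day $d$, at position $dH-2Kr+k$. These stops lie in $[dH-H/2,\,dH)$. Add an origin at position $0$ on day 1, where the tank is full, and a destination at position $bH+2K$ on day $b$. Their yards are arbitrary, since refueling there is useless.

Fuel on board at or before position $(d-1)H$ lasts at most to position $dH+K$. All stops after those of column $d$ are at position $dH+2K$ or beyond. Hence the locomotive must refuel in every column, and by the daily limit it does so exactly once.

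The first refueling is within range of the origin, and the destination is within range of the last refueling. The distance from a stop of cell $(r,d)$ to one of cell $(r',d+1)$ differs from $H+2K(r-r')$ by less than $K$. It is therefore at most $LT$ exactly when $r\le r'$. ■

The next lemma is the source of the Erlang distribution.

**Lemma 3:** Suppose the cells are open independently, those of row $r$ with probability $p_r\le1/2$, and that $\sum_r p_r^2\le1$. Put $s=\sum_r p_r$. Then the table is not crossed with probability at least $Q_b(s)/e$.

**Proof:** Start a walk at cell $(1,1)$. From an open cell move to the next column, and from a closed cell move to the next row. If a crossing $r_1,\dots,r_b$ exists, then by induction the walk leaves column $d$ in a row numbered at most $r_d$. So there is no crossing if the walk leaves the last row after fewer than $b$ column moves.

No cell is visited twice. For $j_1+\dots+j_R<b$, the walk thus makes exactly $j_r$ column moves in each row $r$ with probability $\prod_r p_r^{j_r}(1-p_r)$. The multinomial theorem gives

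$$\sum_{j_1+\dots+j_R=j}\ \prod_r p_r^{j_r}\ \ge\ \frac{s^j}{j!}.$$

Also $\prod_r(1-p_r)\ge\exp(-s-\sum_r p_r^2)\ge e^{-s-1}$. Summing over $j<b$ completes the proof. ■

A **projection game** is a probability distribution on edges $(u,z,\pi)$. Here $u$ is a left vertex, $z$ is a right vertex, and $\pi$ is a partial map from the labels of $u$ to the labels $1,\dots,R$ of $z$. A labeling satisfies an edge if $\pi$ maps the label of $u$ to that of $z$. The *value* of the game is the largest probability with which a labeling satisfies an edge.

Given a game, create a yard $(u,a)$ for each left vertex $u$ and each of its labels $a$. Let $\mu(u)$ be the marginal probability of $u$. For a set $Y$ of yards write $Y_u=\{a:(u,a)\in Y\}$, and call $\sum_u\mu(u)|Y_u|$ the *weight* of $Y$.

A random table is drawn in two steps:

1. Draw a right vertex $z$ from its marginal distribution.
2. Independently for every cell $(r,d)$, draw an edge $(u,z,\pi)$ conditional on $z$, and fill the cell with $\{(u,a):\pi(a)=r\}$.

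A labeling that satisfies all edges gives a set of weight one that crosses every such table, along the row named by the label of $z$. In contrast, call $Y$ **poor** if its weight is at most $\ell$ and every labeling with left labels taken from the sets $Y_u$ satisfies at most a $\delta$ fraction of the edges. Vertices with empty $Y_u$ are left unlabeled.

**Lemma 4:** Suppose $K\le m^{\varepsilon/4}$ and $\ell\le m^{\varepsilon/8}$. With probability $1-o(1)$, no poor set crosses all of $m$ independent random tables.

**Proof:** Fix a poor set $Y$ and let $p_{z,r}=\Pr[r\in\pi(Y_u)\mid z]$. Given $z$, the cells are open independently with these probabilities. Put $s_z=\sum_r p_{z,r}$ and $p_z=\max_r p_{z,r}$. The mean of $s_z$ is at most the weight of $Y$, so Markov's inequality gives

$$\Pr[s_z\le\ell+1]\ge\frac1{\ell+1}.$$

Label each $z$ by a row $r_z$ that attains $p_z$, and each $u$ by a uniform element of $Y_u$. For a random edge, let $I$ indicate that $r_z\in\pi(Y_u)$. Since $Y$ is poor, $\mathbb E[I/|Y_u|]\le\delta$, where $0/0=0$. By the Cauchy–Schwarz inequality,

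$$(\mathbb E\,p_z)^2=(\mathbb E\,I)^2\le\mathbb E\big[I/|Y_u|\big]\cdot\mathbb E|Y_u|\le\delta\ell.$$

Therefore

$$\Pr\Big[p_z>\frac1{\ell+1}\Big]\le(\ell+1)\sqrt{\delta\ell}\le\frac1{2(\ell+1)}.$$

With probability at least $1/(2(\ell+1))$, both $s_z\le\ell+1$ and $p_z\le1/(\ell+1)$ hold. Then $\sum_r p_{z,r}^2\le1$ and Lemma 3 applies. By Lemma 1, $Q_b(\ell+1)\ge Q_b(\ell)/e$. So $Y$ fails to cross one table with probability at least

$$\frac{Q_b(\ell)}{2e^2(\ell+1)}\ge\frac{m^{\varepsilon/2-1}}{15(\ell+1)}.$$

The probability that some poor set crosses all $m$ tables is at most $2^K\exp\big(-m^{\varepsilon/2}/(15(\ell+1))\big)=o(1)$. ■

**Proposition 1:** Let $b=b(m)$ be computable in time polynomial in $m$. Suppose a randomized polynomial algorithm attains the ratio $\Lambda_b(m^{1-\varepsilon})$ on daily instances with $m$ locomotives and $b$ days, for all large $m$.

(a) If $b\le(\ln m)^{O(1)}$, then NP ⊆ BPP.

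(b) If $b\le\exp((\ln m)^{1-\eta})$ for a fixed $\eta\in(0,1)$, then NP has randomized quasi-polynomial algorithms.

**Proof:** (a) For every constant $c$, it is NP-hard to distinguish value one from value at most $(\log n)^{-c}$ in projection games of size $n$ with at most $n$ labels [8, Corollary 1.4]. Take $m=n^{\lceil8/\varepsilon\rceil}$, so that $K\le n^2\le m^{\varepsilon/4}$. As $\ell$ is polylogarithmic in $n$, a large constant $c$ gives $(\log n)^{-c}\le\delta$.

Draw $m$ tables, convert them by Lemma 2, and give yard $(u,a)$ the contracting cost $\mu(u)$. If the game has value one, there is a plan of cost one. If its value is at most $\delta$, every set of cost at most $\ell$ is poor. By Lemma 4 there is then, with high probability, no plan of cost at most $\ell$. By (7), the cases are distinguished by checking whether the algorithm returns a feasible plan of cost at most $\ell$.

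(b) The PCP theorem [14] and parallel repetition [15] turn a SAT instance of size $n$ into a projection game whose size and number of labels are $n^{O(t)}$. Its value is one for satisfiable instances and $2^{-\Omega(t)}$ otherwise. Take $\log_2m=\lceil(\log n)^{2/\eta}\rceil$. Some $t=O(\log\ell)$ makes the latter value at most $\delta$. Then $K\le\exp(O((\ln m)^{1-\eta/2}))=m^{o(1)}$, and the argument of (a) applies. ■

## 4. Limits on strengthening the formulation

The results of this section need no complexity assumption. An inequality is *valid for a subfleet* if it holds for every feasible solution of the instance restricted to those locomotives. A relaxation has *gap greater than* $g$ if the optimal cost exceeds $g$ times its value. The first example uses the local sparsity of random instances, an idea applied to vertex cover by Arora et al. [16].

**Proposition 2:** Put $\gamma=\varepsilon/100$. For all large $m$ and all $b\le m^\gamma$, there is a daily instance with unit contracting costs and at most $m^2$ stops whose LP relaxation has gap greater than $\Lambda_b(m^{1-\varepsilon})$. This remains so after adding all inequalities valid for single locomotives, and all inequalities in $y$ valid for subfleets of at most $m^\gamma$ locomotives.

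**Proof:** Let $K=\lfloor m^{\varepsilon/4}\rfloor$, $t=\lceil20/\varepsilon\rceil$ and $R=2t\ell^2$, so that $Rb=O(m^{3\gamma})$. Fill every cell of $m$ tables with one independent uniform yard, and apply Lemma 2.

Suppose $|Y|\le\ell K/R$. Lemma 3 applies with $p_r=|Y|/K$, so $Y$ fails to cross a table with probability at least $Q_b(\ell)/e$. By the union bound of Lemma 4, with high probability the optimal cost exceeds $\ell K/R$.

Now expose the cells of a fixed group of $g\le m^\gamma$ tables one at a time. For large $m$, the probability that at least $tg$ cells repeat an earlier yard is at most

$$\binom{gRb}{tg}\Big(\frac{gRb}{K}\Big)^{tg}\le\Big(\frac{e\,gR^2b^2}{tK}\Big)^{tg}\le m^{-\varepsilon tg/10}\le m^{-2g}.$$

There are at most $m^g$ groups of size $g$, so with high probability this happens to no group. Fix an instance with both properties.

In any such group, fewer than $2tg$ cells share their yard with another cell. Some table therefore has $R-2t$ rows whose yards occur only once in the group. Assign these rows to it, remove it from the group, and repeat. Every table of the group receives $R-2t$ rows, and no yard occurs twice in the assigned rows.

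Let each locomotive of the group refuel along one of its assigned rows, chosen uniformly, and contract the yards used. Contract each yard outside all assigned rows with probability $1/(R-2t)$. This random solution is feasible for the group, and its mean contract vector is $y_k^*=1/(R-2t)$ for all $k$. Thus $y^*$ satisfies the inequalities of every group.

The group consisting of locomotive $i$ alone also supplies mean values $x_i^*,f_i^*,v_i^*$. Together with $y^*$, they satisfy all inequalities valid for $i$. Constraints (4) hold because $f^*_{i,j}\le LT_i\,y^*_{yard(i,j)}$. The LP value is therefore at most $K/(R-2t)$, and the gap exceeds $\ell(R-2t)/R\ge\ell-1$. Now use (7). ■

In the solutions averaged above, $x_{i,j}\le y_{yard(i,j)}\le1$. The fractional point therefore satisfies the enhancements (7)–(17) of [1], including the tightened truck capacities. For $b>t$, no locomotive can be served by one yard, so the domination rule (18) of [1] does not apply. With $b=\lfloor m^\gamma\rfloor$, the enhanced formulation has a gap of at least $b$, which is polynomial in the number of stops.

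For shorter horizons the bound extends to inequalities of any origin. A **formulation** of a daily schedule is any linear system, in $y$ and arbitrary further variables, whose projection on $y$ contains all feasible binary contract vectors. It may depend on the schedule in any way, but not on the contracting costs. The enhanced formulation of [1] is of this kind.

**Proposition 3:** There is $\gamma=\gamma(\varepsilon)>0$ such that, for all large $m$ and all $b\le\exp(\gamma\sqrt{\ln m})$, some daily schedule with at most $m^2$ stops has the following property. Every formulation with fewer than

$$\exp\big(m^{\gamma/\ln(b+\ln m)}\big)$$

inequalities has gap greater than $\Lambda_b(m^{1-\varepsilon})$ for some contracting costs.

This number of inequalities is superpolynomial in $m$ throughout the stated range. The proof is given in the appendix.

## 5. Matching inequalities and algorithm

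Assume that the instance is feasible, that costs are scaled to integers, and that no limit exceeds the number of stops in its run. Fix a locomotive and drop its index. Let $a_j=\sum_{j'<j}FC_{j'}$ be the position of stop $j$, and let $a^*$ be that of the last stop. Locomotives with $v_1\ge a^*$ need no fuel and are ignored.

Give each run as many *slots* as its limit, and order the slots along the route. An **option** $o$ consists of a slot, a stop $j$ in the run of that slot, and a quantity $q_o\in\{1,2,4,\dots\}$ with $q_o<2LT$. If the fuel acquired so far lasts to position $\rho$, the option extends this *reach* to

$$\varphi_o(\rho)=\begin{cases}\rho,&\rho<a_j,\\ \max\big\{\rho,\ \min\{\rho+q_o,\ a_j+LT,\ a^*\}\big\},&\rho\ge a_j.\end{cases}$$

This function is nondecreasing. A *selection* contains at most one option per slot. It *succeeds* if applying its options in slot order takes the reach from $v_1$ to $a^*$.

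**Lemma 5:** A plan satisfying (2), (3) and (5) gives a successful selection when its purchases are placed in slots in order and rounded up to powers of two. Conversely, a successful selection gives such a plan, which buys $a^*-v_1$ in total and at most $q_o$ for each selected option $o$.

**Proof:** For the first claim, (2) and (3) show by induction that the reach is at least the smaller of $a^*$ and $v_1$ plus the purchases so far.

For the second, let an option at stop $j$ that raises the reach from $\rho$ to $\rho'$ buy the fuel for the segment $(\rho,\rho']\subseteq(a_j,a_j+LT]$. These segments partition $(v_1,a^*]$. The fuel for each point of the route is bought before that point, so the tank never runs dry. On departure from a stop at position $a$, all fuel on board is meant for points of $(a,a+LT]$, so the tank never overflows. The slots enforce (5). ■

A **cut** is a set of options of one locomotive that meets all of its successful selections. By Lemma 5, each cut $C$ yields a valid **staircase inequality**

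$$\sum_{k:\ C\text{ contains an option at yard }k}y_k\ \ge\ 1.\tag{8}$$

For a table, the closed cells on a failed walk of Lemma 3 give such an inequality, which explains the name.

Given a set of *available* options, the following **scan** finds a successful selection or a cut. Start with $\rho=v_1$. In each slot, test the options in nonincreasing order of $\varphi_o(\rho)$ until an available one is found, and apply it. If none is found, keep $\rho$. In the last slot, test only options with $\varphi_o(\rho)=a^*$. Stop with success as soon as $\rho=a^*$.

**Lemma 6:** A scan that fails finds at most $b-1$ available options, and the set $C$ of options that it finds unavailable is a cut.

**Proof:** A failed scan finds nothing available in the last slot, which gives the first claim. Consider a selection that avoids $C$. In each earlier slot, any option outside $C$ extends the scan's reach no further than the option that the scan applied. By monotonicity and induction, the selection's reach never exceeds the scan's reach before the last slot. In that slot, every option that would then reach $a^*$ lies in $C$. So the selection fails. ■

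Now consider finitely many **bundles**, each a set of options with a price. Bundle $B$ arrives according to an independent Poisson process of rate $\lambda_B$. An option is available once a bundle containing it has arrived. Let $\lambda(C)$ be the total rate of the bundles that meet $C$.

**Lemma 7:** For any locomotive and time $\tau$, the probability that the scan at time $\tau$ fails with a cut of rate $\lambda(C)\ge1$ is at most $Q_b(\tau)$.

**Proof:** Test an option by inspecting the bundles that contain it, in a fixed order, until one is found to have arrived. Remember all answers. A bundle inspected for the first time is absent with probability $e^{-\tau\lambda_B}$, independently of earlier answers.

These answers can be generated from a single Poisson process of intensity $\tau$ on $(0,\infty)$, with a pointer that starts at zero. To inspect a new bundle $B$, look at the interval of length $\lambda_B$ after the pointer. If it is empty, declare $B$ absent and move to its end. Otherwise declare $B$ present and move to the first point in it. By the strong Markov property, the answers have the correct distribution.

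In the event considered, every bundle meeting $C$ was declared absent, so the pointer has moved a distance of at least one. By Lemma 6, at most $b-1$ bundles were declared present. Hence $(0,1]$ contains at most $b-1$ points, an event of probability $Q_b(\tau)$. ■

**Proposition 4:** A randomized polynomial algorithm attains the ratio $\Lambda_b(3m)$ on uniform instances, with high probability. On daily instances, the LP relaxation with all inequalities (8) has gap at most $\Lambda_b(em)$.

**Proof:** Given $y\in[0,1]^K$, let the options at yard $k$ form a bundle of rate $y_k$ and price $CC_k$. If every arrival is paid for, the expected payment per unit of time is $\kappa=\sum_k CC_k\,y_k$.

A *trial* scans all locomotives at time zero and after each arrival. It stops at the first time $T$ at which all scans succeed, or some scan returns a cut whose inequality is violated. A satisfied inequality implies $\lambda(C)\ge1$, so Lemma 7 gives

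$$\Pr[T>\tau]\le\min\{1,mQ_b(\tau)\}.$$

By (6) and optional stopping, the expected payment is $\kappa\,\mathbb E T\le\kappa\Lambda_b(em)$. If $y$ satisfies all of (8), the trial ends in a plan. Since truncating $y$ at one preserves (8), the claim about the gap follows.

For the algorithm we use the round-or-cut method of Carr et al. [17]. For an integer $Z$, apply the ellipsoid method [18] to the polytope given by (8), $y\in[0,1]^K$ and $\kappa\le Z$. At a query point satisfying the last two conditions, run polynomially many trials. Only the order of arrivals has to be simulated, and their expected number is polynomial.

By Markov's inequality and Lemma 1, each trial pays at most $\Lambda_b(3m)Z$ with probability at least

$$1-\frac{\Lambda_b(em)}{\Lambda_b(3m)}\ge\frac{\ln(3/e)}{\Lambda_b(3m)}.$$

If a trial finds a violated inequality, pass it to the ellipsoid method. Otherwise return the plan with the smallest payment. Except with exponentially small probability, this either proves the polytope empty or yields a plan with payment at most $\Lambda_b(3m)Z$. Binary search on $Z$ thus brings the contracting cost within a factor $\Lambda_b(3m)$ of the contracting cost of an optimal solution.

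By Lemma 5, the plan buys the least possible amount of fuel. A locomotive that needs fuel refuels at most $b$ times, against at least once in any solution. Since $b\le\Lambda_b(3m)$, the ratio holds for all three terms of (1). ■

Inequalities (8) are valid for single locomotives. So Proposition 4 matches Proposition 2 as well as Proposition 1.

## 6. Extensions

The method also handles **arbitrary prices, delay costs and truck capacities**, at the loss of a constant factor. Only the bundles and the linear program change.

**Proposition 5:** A randomized polynomial algorithm attains the ratio $16\Lambda_b(3m)$ on all feasible instances of (1)–(5), with high probability.

**Proof:** Let $h$ range over the powers of two up to $4\sum_i N_i\,LT_i$. Introduce variables $y_{k,h}$ for yards and $x_{o,h}$ for options. For an option $o$ at yard $k$, require $0\le x_{o,h}\le y_{k,h}\le1$, and fix $x_{o,h}=0$ if $q_o>h\,TT_k$. Require further that

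$$\sum_{o\text{ at yard }k\text{ on day }d}q_o\,x_{o,h}\le h\,TT_k\,y_{k,h}\qquad\forall k,d,h,\tag{9}$$

$$\sum_{k,h}\min\Big\{y_{k,h},\ \sum_{o\in C\text{ at yard }k}x_{o,h}\Big\}\ge1\qquad\forall\text{ cuts }C.\tag{10}$$

A violation of (10) gives a violated linear inequality, by taking the smaller term of each minimum. For an option at stop $(i,j)$ put $c_o=D_{i,j}+P_{yard(i,j)}\,q_o$, and let

$$\kappa=4\sum_{k,h}h\,CC_k\,y_{k,h}+2\sum_{o,h}c_o\,x_{o,h}.$$

For fixed $x$ and $y$, problem (1)–(5) is a network flow problem with integer data. So it has an optimal solution with integer purchases and no superfluous trucks. Lemma 5 turns these purchases into options whose quantities are at most twice as large. For each contracted yard choose $h\in[2y_k,4y_k)$, and set to one the variable $y_{k,h}$ and the variables $x_{o,h}$ of its selected options. This point is feasible, and its $\kappa$ is an integer at most 16 times the optimal cost.

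Bundles of type $(k,h)$ arrive at rate $2y_{k,h}$. Each comes with $2h$ trucks and a random set of options, formed by the grouping idea of Shmoys and Tardos [19]. For each day, lay out the options of yard $k$ as consecutive intervals of lengths $x_{o,h}/y_{k,h}$, starting at zero, in nonincreasing order of $q_o$. Draw an independent uniform point in each of $[0,1),[1,2),\dots$, and take the options hit. The price is $2h\,CC_k$ plus the costs $c_o$ of these options. By Poisson thinning, the possible bundles arrive independently. The expected payment per unit of time is at most $\kappa$.

The option from the first unit interval has quantity at most $h\,TT_k$. The quantity of each later one is at most the average quantity over the preceding unit interval. By (9), the options of any day total at most $2h\,TT_k$, so the bundle's trucks can supply them. When all scans succeed, we therefore have a feasible plan that costs no more than the payment.

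Finally, let $s$ be the sum of $x_{o,h}/y_{k,h}$ over the options of a cut $C$ at yard $k$. A bundle of type $(k,h)$ meets $C$ with probability at least $1-e^{-s}\ge\frac12\min\{1,s\}$. Thus (10) implies $\lambda(C)\ge1$. The trials and the ellipsoid argument of Proposition 4 now apply, with (10) in place of (8) and the other constraints checked directly. ■

For polylogarithmic $b$, the best ratio for the full model (1)–(5) is thus $\Theta(b+\log m)$, unless NP ⊆ BPP. Its leading constant is determined here only for uniform instances, and cyclic schedules are not treated. The lower bounds concern the worst case. They show that the small gaps reported in [1] depend on the structure of the schedules tested.

## Appendix – Proof of Proposition 3

For a nonnegative function $\psi$ on $\{0,1\}^n$, let $\deg_+\psi$ be the least $d$ such that $\psi$ is a sum of nonnegative functions of at most $d$ variables each. Three published facts are used.

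**Fact 1** [20, 21]. For a constant $\alpha>0$ and all large $n$, there is a 3-CNF formula with $n$ variables and $O(n)$ clauses whose fraction $F$ of violated clauses is at least $1/10$ under every assignment. Moreover, some linear functional $\tilde{\mathbb E}$ has $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}F=0$, and is nonnegative on every nonnegative function of at most $\alpha n$ variables.

**Fact 2** [15]. For such a formula, send one player $t$ independent uniform clauses, and send another player a uniform variable from each. They win if they return truth values that agree and satisfy all $t$ clauses. Their winning probability is at most $c_0^{\,t}$, for an absolute constant $c_0<1$.

**Fact 3** [22, Theorem 1.7]. There are constants $c_1,c_2>0$ and, for $L=\lceil c_2\log n\rceil$, a function $G:\{0,1\}^L\times\{0,1\}^L\to\{0,1\}$ with the following property. For every nonnegative $\psi$ of mean one, the matrix with entries $\psi(G(\xi_1,\zeta_1),\dots,G(\xi_n,\zeta_n))$, indexed by $\xi$ and $\zeta$, has nonnegative rank at least

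$$2^{\,c_1L(\deg_+(\psi+1/n)-8\deg\psi)}.$$

**The schedule.** Take the least $t$ with $c_0^{\,t}\le\delta/2$, so $t=O(\ln\ell)$. Form a projection game on the questions of Fact 2, with strings in place of truth values. A label of a clause tuple assigns an $L$-bit string to each of its variables. A label of a variable tuple assigns a string to each entry, and $\pi$ is restriction. No label is required to satisfy the clauses.

The game has $K\le n^{At}$ yards, for an absolute constant $A$. Choose $n=\lfloor m^{\varepsilon/(4At)}\rfloor$, so that $K\le m^{\varepsilon/4}$. For large $m$ we have $\ln\ell\le2\ln(b+\ln m)\le4\gamma\sqrt{\ln m}$. A sufficiently small $\gamma$ therefore ensures

$$n>\ell^8\qquad\text{and}\qquad n\ge m^{\gamma/\ln(b+\ln m)}.\tag{11}$$

By Lemmas 2 and 4, there is a schedule with $m$ locomotives for which no poor set is feasible. It has at most $m(bRK+2)\le m^2$ stops, since $R\le K$. Every assignment $\xi$ of strings to the $n$ variables gives a labeling that satisfies all edges. It therefore gives a feasible set $Y^\xi$ of weight one.

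**The costs.** Fix $\zeta\in(\{0,1\}^L)^n$, and read a string $w$ assigned to the $j$th variable as the truth value $G(w,\zeta_j)$. Let $\nu_\zeta(u,a)$ count the clauses of $u$ that label $a$ then violates. Put $W=2\ell/\delta$ and

$$CC_{(u,a)}=\mu(u)\big(1+W\nu_\zeta(u,a)\big).$$

Suppose $Y$ costs at most $\ell$. Then its weight is at most $\ell$, and the vertices $u$ with a violating label in $Y_u$ have measure at most $\ell/W=\delta/2$. Any labeling from $Y$ translates into a strategy for the game of Fact 2. That strategy wins on each satisfied edge whose left label violates no clause, so these edges have measure at most $\delta/2$. Hence $Y$ is poor. The optimal cost thus exceeds $\ell$ for every $\zeta$.

**The size bound.** Suppose a formulation with $\sigma$ inequalities has gap at most $\Lambda_b(m^{1-\varepsilon})\le\ell-1$ for all these costs. Then its value always exceeds $1+1/\ell$.

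We apply the factorization argument of Yannakakis [23]. By LP duality, on the feasible region the objective minus $1+1/\ell$ is a nonnegative combination of the $\sigma$ slacks and the constant one. The coefficients depend only on $\zeta$. Evaluate this identity at a fixed feasible point projecting to $Y^\xi$. It follows that the matrix with entries

$$Wt\,F\big(G(\xi_1,\zeta_1),\dots,G(\xi_n,\zeta_n)\big)-1/\ell$$

has nonnegative rank at most $\sigma+1$.

Put $\theta=1/(Wt\ell)$ and $\psi=(F-\theta)/(\mathbb EF-\theta)$. This function is nonnegative, has mean one, and has degree at most three. Its matrix in Fact 3 is a positive multiple of the matrix above.

Since $1/\theta=O(\ell^7\ln\ell)$, (11) gives $\theta>1/n$ for large $m$. So

$$\tilde{\mathbb E}(\psi+1/n)\le-\theta+1/n<0,$$

and Fact 1 implies $\deg_+(\psi+1/n)>\alpha n$. By Fact 3, $\sigma+1\ge2^{c_1L(\alpha n-24)}$. Hence $\sigma\ge e^n$ for large $m$, and the second inequality of (11) completes the proof. ■
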